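# The Size of Linear Programs for Assortment Planning under the Nested Logit Model with Display Location Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the multinomial logit model, assortment problems with totally unimodular constraints are solved exactly by a small linear program in which the revenues appear only in the objective. We ask how many inequalities a program of this kind needs to achieve relative error $\epsilon$ under the nested logit model, for any fixed dissimilarity parameter in $(0,1)$, when $n$ items are assigned to display locations. With one nest, the worst case is $\epsilon^{-1/2}$, up to factors polynomial in $n$ and logarithmic in the spread of the positive preference weights. With two nests that share the locations, $2^{\Omega(\epsilon^{-1/2})}$ inequalities can be necessary for only $O(1/\epsilon)$ items, although the problem has a fully polynomial randomized approximation scheme. The first result follows from a more general one. If the denominator of the choice probabilities is a smooth concave function of $\rho$ linear features, with a negative definite Hessian, then the optimal exponent of $1/\epsilon$ under totally unimodular constraints is $\rho/2$. All lower bounds are unconditional.

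---

Davis, Gallego and Topaloglu (2013) show that the assortment problem under the multinomial logit model (MNL) with totally unimodular constraints is a linear program in the purchase probabilities. Its feasible region does not involve the revenues. One region therefore serves every revenue vector, and it can be placed inside a larger model that restricts sales, as in Gallego et al. (2015). Davis et al. (2013) close by asking which other choice models allow such a reduction. They name the nested logit model and observe that their own transformation fails for it.

This leaves room for a different linear program, perhaps an approximate one with many auxiliary variables. Nonlinearity alone is no obstacle. A polygon needs about $\epsilon^{-1/2}$ sides to approximate a disk within $\epsilon$, but Ben-Tal and Nemirovski (2001) use auxiliary variables to reduce the count to $O(\log(1/\epsilon))$. We show that no comparable saving exists for the display location problem of Davis et al. (2013) under the nested logit model.

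**Main Contributions.** Our results concern programs whose feasible region is independent of the revenues. They are not bounds on running time.

First, we replace the linear denominator of MNL by a smooth concave function of $\rho$ linear features, with a negative definite Hessian. Taking one MNL program for each tangent plane on a grid gives size $\epsilon^{-\rho/2}$, up to a polynomial in the size of the instance. We construct instances on which every program has size at least $n^{-4\rho}\epsilon^{-\rho/2}$, where $\epsilon=n^{-\alpha}$ for any fixed $\alpha\ge10$. Thus the exponent $\rho/2$ is optimal.

Second, we obtain the optimal exponent $1/2$ for display location effects with one nest. The lower bound holds for every fixed dissimilarity parameter in $(0,1)$, however close to the MNL value of one.

Third, if two nests share the locations, then the required size jumps to $2^{\Omega(\epsilon^{-1/2})}$. We do not know whether this bound is tight. Finally, we show that semidefinite programs also need a positive power of $1/\epsilon$, even with one nest.

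**Related Literature.** Sumida et al. (2021) develop the MNL program further. Gallego and Topaloglu (2014) solve constrained nested logit problems by linear programs built from candidate assortments. Those programs have constraints that depend on the revenues, so our bounds do not apply to them. Aouad and Segev (2021) and El Housni and Udwani (2023) give algorithms for other display models. Our upper bounds use standard tools, namely grids for low rank objectives, as in Goyal and Ravi (2013), and the disjunctive formulation of Balas (1998). To our knowledge, the lower bounds are new.

We use the factorization method of Yannakakis (1991), extended to approximations by Braun et al. (2015). Lemma 2 is a variant of bounds of Chan et al. (2016) and Lee et al. (2015). Our network is inspired by the recursive parametric shortest path constructions of Carstensen (1983), Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019). The last of these also penalizes unwanted paths through a variance. These constructions produce many extreme paths. Lemmas 3 and 4 place the extreme paths along a prescribed curved surface in any fixed dimension, almost as densely as the accuracy permits.

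Jia et al. (2023), following Rothvoss (2017), prove that exact formulations for bipartite matchings with a prescribed number of red edges are exponential. For two nests, we need a version of their bound that tolerates error. Such versions are known for matchings in general graphs; see Braun and Pokutta (2015), Sinha (2018) and OpenAI (2026). Lemma 5 proves the bipartite version, using the inequalities of Jia et al. (2023) and the proof plan of Rothvoss (2017).

**Organization.** Section 1 defines the formulations and proves the general result. Section 2 applies it to the nested logit model. Section 3 treats shared locations and semidefinite programs. Section 4 lists what remains open.

## 1 Problem Formulation and Main Result

An instance has $n$ products, a finite set $\mathcal F$ of feasible offer decisions, and a vector $P(x)\in\mathbb R^n_+$ of purchase probabilities for each $x\in\mathcal F$. For revenues $r\in\mathbb R^n_+$, let $z^*(r)=\max_{x\in\mathcal F}r\cdot P(x)$.

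A *formulation* is a polyhedron $Q$, in any dimension, with a linear map $w:Q\to\mathbb R^n$. Both may depend arbitrarily on the instance, but not on $r$. Its *size* is the number of inequalities defining $Q$. For $0<\epsilon\le1/3$, it is *$\epsilon$-accurate* if

$$\Big|\max_Q\, r\cdot w-z^*(r)\Big|\le\epsilon\,z^*(r)\qquad\forall\,r\in\mathbb R^n_+.$$

Fix an integer $\rho\ge1$ and a function $g$ that is positive, concave and infinitely differentiable on a neighborhood of $K=[1/2,3/2]^\rho$. Assume that its Hessian at $\mathbf 1=(1,\dots,1)$ is negative definite. In a *$g$-instance*, product $j$ has a weight $v_j>0$ and features $u_j\in\mathbb R_+^\rho$, and

$$\mathcal F=\{x\in\{0,1\}^n:Ax\le b\},\qquad U(x)=\sum_ju_jx_j,\qquad P_j(x)=\frac{v_jx_j}{g(U(x))}.$$

Here $A$ is totally unimodular with $n_A$ rows and $b$ is integral. We require $U(x)\in K$ and $\sum_jP_j(x)\le1$ for all $x\in\mathcal F$. The resulting objectives are among the ratios discussed in Section 3.2 of Davis et al. (2013).

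**Theorem 1.** *(a) Every $g$-instance has an $\epsilon$-accurate formulation of size $O((n+n_A)\,\epsilon^{-\rho/2})$.*

*(b) Fix $\alpha\ge10$. For all large $n$ and $\epsilon=n^{-\alpha}$, there is a $g$-instance with at most $n$ products and at most $n$ rows for which every $\epsilon$-accurate formulation has size at least $n^{-4\rho}\epsilon^{-\rho/2}$.*

*Proof of part (a).* Take the tangent planes $g_t(U)=c_t+s_t\cdot U$ at the points $t$ of a grid in $K$ whose mesh is a small multiple of $\sqrt\epsilon$. Then $g\le\min_tg_t\le(1+\epsilon)g$ on $K$. Use variables $(x^t,\lambda_t)$ with

$$Ax^t\le b\,\lambda_t,\qquad 0\le x^t_j\le\lambda_t,\qquad\sum_t\big(c_t\lambda_t+s_t\cdot U(x^t)\big)=1,\qquad w_j=v_j\sum_tx_j^t.\tag{1}$$

By total unimodularity, each $(x^t,\lambda_t)$ is a nonnegative combination of vectors $(x,1)$ with $x\in\mathcal F$. So $w$ ranges over the convex hull of the vectors $(v_jx_j/g_t(U(x)))_j$. Each of these is at most $P(x)$, and for the best $t$ it is at least $P(x)/(1+\epsilon)$. $\square$

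Part (b) takes four lemmas. The *nonnegative rank* of a matrix is the least number of nonnegative rank one matrices that sum to it.

**Lemma 1.** *Suppose that there is an $\epsilon$-accurate formulation of size $q$. For any finite family of vectors $r\ge0$ with $z^*(r)\le1$, the matrix with entries $1+3\epsilon-r\cdot P(x)$ has nonnegative rank at most $q+n+1$.*

*Proof.* After dividing $w$ by $1-\epsilon$, we have $z^*(r)\le\max_Qr\cdot w\le(1+3\epsilon)z^*(r)$ for all $r\ge0$. The polyhedron $w(Q)-\mathbb R^n_+$ contains $P(x)$, since a separating vector would be nonnegative and would violate the first inequality. Choose $y_x\in Q$ with $w(y_x)\ge P(x)$, and write the entry as

$$[1+3\epsilon-r\cdot w(y_x)]+r\cdot[w(y_x)-P(x)].$$

By duality, the first term is a nonnegative combination of the constant one and the $q$ slacks at $y_x$, with coefficients depending only on $r$. The second is a sum of $n$ nonnegative rank one terms. $\square$

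Let $B$ be a large integer, $Y=\{1/B,2/B,\dots,1\}$, and $D\ge2$ a fixed integer. For a table of bits $\beta\in\{0,1\}^{\{1,\dots,D\}\times Y}$ and $\xi\in Y^D$, put $\beta(\xi)=(\beta_{1,\xi_1},\dots,\beta_{D,\xi_D})$. Let $|\beta(\xi)|$ be its number of ones. Asymptotic notation refers to $B\to\infty$, and hidden constants may depend on all fixed parameters.

**Lemma 2.** *If $0\le S(\beta,\xi)-(|\beta(\xi)|-1)^2\le1/(4D)$ for all $\beta,\xi$, then $S$ has nonnegative rank $\Omega((B/\log B)^D)$.*

*Proof.* Suppose that $S(\beta,\xi)=\sum_s\phi_s(\beta)\psi_s(\xi)$, with at most $B^D$ nonnegative terms. Normalize so that $\mathbb E\phi_s=1$ for uniform $\beta$. Since $S\le D^2$, we have $\sum_s\psi_s(\xi)\le D^2$. Let $\Pr_s$ be the law with density $\phi_s$, and set

$$\Phi_s(\xi)=\Pr\nolimits_s[\,|\beta(\xi)|=0\,]-2\Pr\nolimits_s[\,|\beta(\xi)|=1\,].$$

The assumption on $S$ gives $\sum_s\psi_s(\xi)\Phi_s(\xi)\ge2^{-D-1}$. Terms with $\max\phi_s>B^{D+1}$ have $\psi_s\le D^2B^{-D-1}$, so they contribute at most $D^2/B$. Terms with $\Phi_s(\xi)\le\tau:=2^{-D-2}/D^2$ contribute at most $2^{-D-2}$. Hence every $\xi$ has an $s$ with $\max\phi_s\le B^{D+1}$ and $\Phi_s(\xi)>\tau$. We say that $s$ *covers* $\xi$.

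If $s$ covers $\xi$, then the entropy of $\Pr_s$ is within $O(\log B)$ of the maximum. Moreover, for each bit of $\beta(\xi)$, the other $D-1$ bits all vanish with probability at least $\tau$. Given this event, the bit is one with probability at most $1/3$. Its entropy given the other $D-1$ bits is therefore $1-\Omega(1)$.

Greedily choose columns covered by $s$, each using a table position $(i,\xi_i)$ not used earlier. Reveal their bits column by column. The last new bit of each column loses $\Omega(1)$ entropy, so the process stops after $O(\log B)$ columns. All columns covered by $s$ thus lie within $O(\log B)$ positions, and there are $O(\log^DB)$ of them. The bound follows because all $B^D$ columns are covered. $\square$

We now build a network of size $O(B^3)$ in which a path encodes $D$ digits from $Y$. A node cannot remember all the digits. Instead, the path announces each digit many times, and the curvature of $g$ penalizes any disagreement. Fix an integer $d\ge2$ and set

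$$D=\rho d,\quad k=2d+2,\quad\eta=\frac1{B\log B},\quad\delta=\eta^{10},\quad\theta=\delta^2\eta^{2d},\quad h_j=\eta^{d-j}.$$

A *schedule of depth $j$* is a sequence of $L$ steps. Step $\ell$ has a sign $\sigma_\ell=\pm1$ and a type $(i,a)$ with $1\le i\le j$ and $1\le a\le\rho$, and every type occurs. An *input* $y\in[0,1]^L$ generates scalar states $s_0=0$ and $s_\ell=s_{\ell-1}+\sigma_\ell y_\ell$.

Let $m_{ia}$ be the mean of $y_\ell$ over the steps of type $(i,a)$, and let $m_i=(m_{i1},\dots,m_{i\rho})$. Let $\Delta_i$ be the largest value of $|y_\ell-m_{ia}|$ over all $a$ and all steps of type $(i,a)$. Put $W_j=\sum_{i\le j}h_im_i$.

Let $G$ be a polynomial on $\mathbb R^\rho$ such that $G(W)-\|W\|^2$ has only terms of degrees $3,\dots,k$, with coefficients $O(\delta)$. Write $\Gamma(t,W)=G(t+W)-G(t)-\nabla G(t)\cdot W$.

**Lemma 3.** *For $0\le j\le d$, there are a schedule of depth $j$, independent of $B$, and polynomials $p_0,\dots,p_L$ of degree at most $k$ with coefficients $O(h_j^2)$, such that for all inputs and all $t\in[0,d-j]^\rho$,*

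$$\sum_{\ell=0}^Lp_\ell(s_\ell,t)+\sum_{i\le j}h_i^2\|m_i\|^2=\Gamma(t,W_j)+O\Big(\eta\sum_{i\le j}h_i^2\Delta_i\Big).\tag{2}$$

*For $j\ge1$, the schedule splits into $2D$ consecutive blocks, each containing every type.*

*Proof.* For $j=0$, take $L=0$ and $p_0=0$. Suppose that the claim holds for $j<d$. Put $h=h_{j+1}$, so that $h_j=\eta h$.

Take a closed walk from the origin of $\mathbb Z^\rho$, with unit moves, that visits all of $\{0,\dots,k\}^\rho$. Let $\omega$ consist of $2D$ repetitions of this walk. Insert a copy of $\omega$ at each of the $L+1$ states of the old schedule. A move by $\pm1$ in coordinate $a$ becomes a step of type $(j+1,a)$ with that sign. The block property holds at depth one by the choice of $\omega$, and later insertions preserve it.

Since $y_\ell=\sigma_\ell(s_\ell-s_{\ell-1})$ in the old schedule, we can write $W_j=\sum_\ell s_\ell c_\ell$ with fixed vectors $c_\ell=O(h_j)$. For $m\in\mathbb R^\rho$, define

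$$\tilde p_\ell(s,m,t)=p_\ell(s,t+hm)+s\,c_\ell\cdot\big(\nabla G(t+hm)-\nabla G(t)\big)+\mathbb 1_{\{\ell=0\}}\big(\Gamma(t,hm)-h^2\|m\|^2\big).$$

This polynomial has degree at most $k$. Its three parts have coefficients $O(h_j^2)$, $O(h_jh)$ and $O(\delta h^2)$, all of which are $O(\eta h^2)$.

Every monomial of degree $e\le k$ in $(s,m)$ is a fixed linear combination of the powers $(s+\kappa\cdot m)^e$ with $\kappa\in\{0,\dots,k\}^\rho$. To see this, regard the power as a polynomial in $\kappa$ and recover its coefficients by interpolation. Therefore

$$\tilde p_\ell(s,m,t)=\sum_\kappa p_{\ell\kappa}(s+\kappa\cdot m,\,t),$$

where each $p_{\ell\kappa}$ has degree at most $k$ and coefficients $O(\eta h^2)$. Attach $p_{\ell\kappa}$ to the state at which copy $\ell$ of $\omega$ first visits $\kappa$. Attach zero to all other states.

Consider any input, and let $m=m_{j+1}$. Replace the value of each new step by the mean of its type. This preserves all means and moves each state by $O(\Delta_{j+1})$. Since the states are bounded, it changes the sum of the attached polynomials by $O(\eta h^2\Delta_{j+1})$.

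After the replacement, copy $\ell$ has state $s_\ell+\kappa\cdot m$ when it visits $\kappa$, where $s_\ell$ is the state of the old schedule. The sum is then exactly $\sum_\ell\tilde p_\ell(s_\ell,m,t)$. The induction hypothesis at $t+hm$ and the identity

$$\Gamma(t,W_j+hm)=\Gamma(t+hm,W_j)+W_j\cdot\big(\nabla G(t+hm)-\nabla G(t)\big)+\Gamma(t,hm)$$

give (2) for $j+1$. $\square$

In the next lemma, a path always runs from the source to the sink, and $u(\pi)$ and $a^\beta(\pi)$ denote sums over the arcs of $\pi$.

**Lemma 4.** *Fix a quadratic polynomial $f$ that is nonnegative on $\{0,1\}^D$. For large $B$, there is an acyclic network with $O(B^3)$ arcs in which every node other than the sink has $B$ outgoing arcs and every path has $L=O(1)$ arcs. It has arc vectors $u_e=\mathbf 1/L+O(\delta)$, arc numbers $a^\beta_e=g(\mathbf 1)/L+O(\delta)$ for every table $\beta$, and paths $\pi_\xi$ for $\xi\in Y^D$, such that*

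$$a^\beta(\pi)\le g(u(\pi))\quad\text{for every path }\pi,\tag{3}$$

$$g(u(\pi_\xi))-a^\beta(\pi_\xi)=\theta\,\big(f(\beta(\xi))+\chi_\xi\big).\tag{4}$$

*Here $\chi_\xi\ge0$ does not depend on $\beta$, and $\max_\xi\chi_\xi=o(1)$.*

*Proof.* Choose a matrix $T$ with $T^\top\nabla^2g(\mathbf 1)T=-2I$. For $W\in[0,d]^\rho$, Taylor's theorem gives

$$g(\mathbf 1+\delta TW)=g(\mathbf 1)+\delta\nabla g(\mathbf 1)\cdot TW-\delta^2G(W)+E(W),$$

where $G$ is as required in Lemma 3 and $|E(W)|\le c\,\delta^{k+1}=o(\theta)$. Take the schedule of depth $d$, write $W=W_d$, and define

$$C(y)=\sum_\ell p_\ell(s_\ell,0)+\sum_{i,a}h_i^2\cdot\big(\text{mean of }y_\ell^2\text{ over the steps of type }(i,a)\big).$$

Call $y\in Y^L$ *consistent* if it is constant on each type. As $\Gamma(0,W)=G(W)$, equation (2) gives $C(y)=G(W)$ for consistent $y$. For inconsistent $y$, some $\Delta_i$ is positive, and every positive $\Delta_i$ is at least $1/(2B)$. A mean square equals the squared mean plus the variance, so in this case

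$$C(y)-G(W)\ge\sum_ih_i^2\Delta_i\big(\Delta_i/L-O(\eta)\big)=\Omega(h_1^2/B^2)=\Omega(\eta^{2d}\log^2B).\tag{5}$$

Number the types $1,\dots,D$. Keep a memory cell $\mu\in Y$, initially one. At the first step $\ell$ of type $i$ in block $2i-1$, overwrite it with $y_\ell$. The nodes are the reachable triples $(\ell,s_\ell,\mu)$, with the last layer merged into a sink. The arcs leaving a node correspond to the $B$ values of the next step. There are $O(B^2)$ nodes, and paths correspond to inputs in $Y^L$. Let $\pi_\xi$ be the consistent input with value $\xi_i$ on type $i$.

Write $f(z)=f_0+\sum_{i,i'}f_{ii'}z_iz_{i'}$ on $\{0,1\}^D$. At the first step $\ell$ of type $i'$ in block $2i$, charge $f_{ii'}\beta_{i,\mu}\beta_{i',y_\ell}$. Let $F_\beta(y)$ be $f_0$ plus all charges. Then $F_\beta=O(1)$ on every path, and $F_\beta=f(\beta(\xi))$ on $\pi_\xi$. Define the path totals

$$u=\mathbf 1+\delta TW,\qquad a^\beta=g(\mathbf 1)+\delta\nabla g(\mathbf 1)\cdot TW-\delta^2C-\theta F_\beta-c\,\delta^{k+1}.$$

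Each of $W$, $C$ and $F_\beta$ is a sum of $O(1)$ bounded terms, each determined by one arc. Spreading the constants evenly over the $L$ layers gives arc data of the stated form. Finally,

$$g(u)-a^\beta=\delta^2\big(C-G(W)\big)+\theta F_\beta+\big(c\,\delta^{k+1}+E(W)\big).$$

On consistent inputs, this gives (4) and hence (3). On the other inputs, (5) shows that it is at least $\theta\,(\Omega(\log^2B)-O(1))\ge0$. $\square$

*Proof of Theorem 1(b).* Let $d$ be the largest integer with $2d+20<3\alpha$, so that $d\ge3\alpha/2-11$. Apply Lemma 4 with $f(z)=(\sum_iz_i-1)^2$, choosing $B=\Theta(n^{1/3})$ so that there are at most $n$ arcs. Then $\epsilon=\Theta(B^{-3\alpha})=o(\theta)$.

The products are the arcs, with features $u_e$ and common weight $v=\min_Kg/L$. The constraints are flow balance for one unit of flow. They are totally unimodular, take two rows per node other than the sink, and describe the paths. For the revenues $r_e=a_e^\beta/v\ge0$, path $\pi$ earns $a^\beta(\pi)/g(u(\pi))$, which is at most one by (3).

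In the matrix of Lemma 1, keep the columns $\pi_\xi$ and multiply each by $g(u(\pi_\xi))/\theta$. By (4), the entries become

$$f(\beta(\xi))+\chi_\xi+3\epsilon\,g(u(\pi_\xi))/\theta.\tag{6}$$

The last two terms are nonnegative and $o(1)$. So Lemma 2 gives

$$q+n+1=\Omega\big((B/\log B)^{\rho d}\big)\ge n^{\rho(\alpha/2-11/3)-o(1)}.$$

Since $\rho(\alpha/2-4)\ge1$, we get $q\ge n^{\rho(\alpha/2-4)}=n^{-4\rho}\epsilon^{-\rho/2}$ for large $n$. $\square$

## 2 Applications

Under the nested logit model, the products are partitioned into nests, and nest $i$ has a dissimilarity parameter $\gamma_i\in(0,1]$. Let $V_i$ be the total preference weight offered in nest $i$. A product $j$ of this nest is purchased with probability

$$P_j(x)=\frac{v_jx_j\,V_i^{\gamma_i-1}}{1+\sum_{i'}V_{i'}^{\gamma_{i'}}},$$

which we read as zero if $V_i=0$. Let $\Lambda$ be the ratio of the largest weight to the smallest positive weight.

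### 2.1 Separate Constraints for Each Nest

The tangent construction works for any number of nests, provided that no constraint links two of them.

**Theorem 2.** *Suppose that each nest has its own totally unimodular constraints, with an integral right side, and that these allow the nest to be empty. With $n$ products and $n_A$ rows in total, there is an $\epsilon$-accurate formulation of size $O((n+n_A)\,\epsilon^{-1/2}\log(2n\Lambda))$.*

*Proof.* For product $j$ in nest $i$, put $y_j(x)=v_jx_j/V_i^{1-\gamma_i}$, so that $P=y/(1+\sum_jy_j)$. Take the tangents to $V^{1-\gamma_i}$ on a geometric grid of ratio $1+\sqrt\epsilon$ covering the positive values of $V_i$. They have positive intercepts and nonnegative slopes. The best one overestimates by a factor of at most $1+\epsilon$.

Write (1) for each nest with these tangents, replacing the right side of its normalization equation by a common variable $w_0$. Add the equation $w_0+\sum_jw_j=1$. We have $w_0>0$, since $w_0=0$ would force all variables to vanish.

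In each nest, $w/w_0$ is a convex combination of vectors $\lambda\,y(x)$ with $0\le\lambda\le1$. Empty nests are allowed and the nests are constrained separately, so $w/w_0$ lies in the convex hull of $\{y(x):x\in\mathcal F\}$. Each $y(x)$ satisfies $r\cdot y\le z^*(r)(1+\sum_jy_j)$. Hence $r\cdot w\le z^*(r)$.

Conversely, the best tangents for $x$ give a vector $\tilde y$ with $y(x)/(1+\epsilon)\le\tilde y\le y(x)$. The point $w=\tilde y/(1+\sum_j\tilde y_j)$ is feasible and is at least $P(x)/(1+\epsilon)$. $\square$

### 2.2 Display Location Effects

A *display instance*, as in Davis et al. (2013), has $n$ items and $n$ locations. Each item takes at most one location and each location holds at most one item. Item $j$ has weight $v_{jl}\ge0$ at location $l$, and its revenue $r_j$ does not depend on the location. The nests partition the items. A formulation only has to output the $n$ purchase probabilities of the items. We call a display *complete* if every item receives a positive weight.

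With one nest, Theorem 2 applied to the item-location pairs gives size $O(n^2\epsilon^{-1/2}\log(2n\Lambda))$. The next result shows that the exponent $1/2$ cannot be lowered, whatever polynomial in $n$ we allow.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\alpha\ge10$. For all large $n$ and $\epsilon=n^{-\alpha}$, there is a display instance with at most $n$ items, one nest of dissimilarity $\gamma$, and $\Lambda\le2$, for which every $\epsilon$-accurate formulation has size at least $n^{-4}\epsilon^{-1/2}$.*

*Proof.* With one nest, the purchase probability of an item is its weight divided by $g(V)=V+V^{1-\gamma}$. We have $g(1)=2$ and $g''(1)<0$. Take the network from the proof of Theorem 1(b), with $\rho=1$.

The items are the arcs and the nodes other than the sink. The locations are the arcs and the nodes other than the source. Let $n'=O(B^3)$ be their common number, and choose $B=\Theta(n^{1/3})$ so that $n'\le n$. Put

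$$\zeta=\eta^6,\qquad\nu=(1-L\zeta)/n',\qquad u'_e=u_e-1/L+\zeta,\qquad a'_e=a^\beta_e-2/L+2\zeta.$$

Arc item $e$ has weight $\nu$ at location $e$ and weight $\nu+u'_e$ at the head of $e$. A node item has weight $\nu$ at its own location, if it has one, and at each outgoing arc. All other weights are zero. Since $u'_e=\zeta+O(\delta)$ and $\zeta=o(1/n'^2)$, we have $\Lambda\le2$.

A complete display fills every location. The source item takes an outgoing arc and displaces that arc item to its head. This displaces the next node item, and so on up to the sink. Tracing any displaced arc item backward leads to the source, so no other item is displaced. Thus complete displays correspond to paths $\pi$. Their total weight is $n'\nu+\sum_{e\in\pi}u'_e=u(\pi)$.

Give arc item $e$ the revenue $r_e=a'_e/u'_e=2+O(\eta^4)$. Give each node item the revenue $2-\sum_e(r_e-2)$, where the sum is over its $B$ outgoing arcs. All revenues are $2+O(B\eta^4)=2+o(1/n')$, and they sum to $2n'$. The display for $\pi$ therefore earns

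$$\frac{2n'\nu+\sum_{e\in\pi}a'_e}{g(u(\pi))}=\frac{a^\beta(\pi)}{g(u(\pi))}\le1.$$

An incomplete display has total weight $V\le(n'-1)(\nu+2\zeta)\le1-1/(2n')$. It earns at most

$$\frac{\max_jr_j}{1+V^{-\gamma}}\le\frac{2+o(1/n')}{2+\gamma/(2n')}<1.$$

So $z^*(r)\le1$, and Lemma 1 again yields the matrix (6). The calculation in Theorem 1(b) finishes the proof. $\square$

## 3 Extensions of the Theory

### 3.1 Locations Shared by Two Nests

When two nests compete for the same locations, the constraints remain totally unimodular but Theorem 2 no longer applies.

**Theorem 4.** *Fix $\gamma\in(0,1)$. For all small $\epsilon>0$, there is a display instance with $O(1/\epsilon)$ items, two nests of dissimilarity $\gamma$, and $\Lambda=O(\epsilon^{-1/2})$, for which every $\epsilon$-accurate formulation has size $2^{\Omega(\epsilon^{-1/2})}$.*

This barrier does not extend to algorithms. Papadimitriou and Yannakakis (2000) compute a $(1+\epsilon)$-approximate Pareto set for matchings with a fixed number of nonnegative linear criteria, in randomized time polynomial in the input length and $1/\epsilon$. The expected revenue increases in each nest's sum $\sum r_jv_{jl}x_{jl}$ and decreases in each $V_i$. Worsening these four criteria by a factor of $1+\epsilon$ loses a factor of at most $(1+\epsilon)^3$. So the problem has a fully polynomial randomized approximation scheme.

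For the proof, let $m$ be a multiple of four. Consider a bipartite graph with $m$ vertices on each side, in which every left vertex is joined to every right vertex by two edges, colored 0 and 1. Matchings are always perfect. A matching is *balanced* if half of its edges have each color.

A *labeling* $\lambda$ assigns a bit to each vertex, and it is *odd* if the bits have an odd sum. An edge *violates* $\lambda$ if its color differs from the sum of its end labels modulo two. Let $\operatorname{viol}(M,\lambda)$ count the violating edges of $M$. For balanced $M$, this count is odd exactly when $\lambda$ is odd.

**Lemma 5.** *There is a constant $\vartheta_0>0$ such that, uniformly for $0\le\vartheta\le\vartheta_0$, the matrix $\operatorname{viol}(M,\lambda)-1+\vartheta$, indexed by balanced matchings and odd labelings, has nonnegative rank $2^{\Omega(m)}$.*

*Proof.* A *$j$-pair* is any matching and labeling with exactly $j$ violations. We may permute either side of the graph, or flip the label of a vertex together with the colors of its edges. These symmetries act transitively on $j$-pairs, so any distribution on $j$-pairs that they preserve is uniform.

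Fix a large odd constant $k\ge256$, and put $\kappa=k-3$ and $N=\lfloor(m-3)/\kappa\rfloor$. Let $\phi(M)$ and $\psi(\lambda)$ take values in $[0,1]$, and let $\mu_j$ be the mean of $\phi\psi$ over $j$-pairs. We claim that there are constants $c,C>0$, depending only on $k$, such that

$$\mu_3\le8k^{-3/2}\mu_k+C\mu_1+8\cdot2^{-cN}.\tag{7}$$

The claim implies the lemma. Extend the matrix by zeros to all matchings and labelings. For odd $j$, its mean over $j$-pairs is $p(j-1+\vartheta)$, where $p\ge1/(m+1)$ is the probability that a uniform matching is balanced. Each term of a nonnegative factorization has the form $m\,\phi\psi$. If there are $R$ terms, then summing (7) over them gives

$$2p\le8k^{-1/2}p+C\vartheta p+8Rm\,2^{-cN}.$$

For $\vartheta\le\min\{1,1/(2C)\}$, we obtain $R\ge2^{cN}/(8m(m+1))$. We prove (7) in three steps.

*Step 1: passing to a core.* Sample a uniform 3-pair $(M,\lambda)$, with violating set $H$. Choose uniformly a sequence of $N$ disjoint groups of $\kappa$ edges from $M\setminus H$. Their vertex sets are the *blocks*. Mark each block as $M$-free or $\lambda$-free by an independent fair coin.

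The *frame* $\mathcal T$ records the blocks, their marks, both $M$ and $\lambda$ outside the blocks, $\lambda$ on the $M$-free blocks, and $M$ on the $\lambda$-free blocks. Given $\mathcal T$, the remaining choices are independent and uniform. There are $\kappa!$ choices on each $M$-free block and $2^\kappa$ on each $\lambda$-free block.

Pick a uniform block $I$. The *core* consists of this block and the ends of $H$. Let $\mathcal O$ record the index $I$, the vertex set of the core, and the part of $\mathcal T$ outside the core. Given $\mathcal O$, the restriction $(M_0,\lambda_0)$ to the core is a uniform 3-pair. This pair, the outside part of $M$ and the outside part of $\lambda$ are independent. Averaging $\phi$ and $\psi$ over the outside parts defines functions $\bar\phi$ and $\bar\psi$ on all core matchings and labelings. By symmetry,

$$\mu_j=\mathbb E_{\mathcal O}\,\mathbb E_j[\bar\phi\bar\psi]\qquad(j=1,3,k),$$

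where $\mathbb E_j$ averages over $j$-pairs on the core.

Let $\mathcal M$ be the set of core matchings that contain $H$ and have no other violation of $\lambda_0$. Let $\mathcal L$ be the set of core labelings that agree with $\lambda_0$ on the ends of $H$ and are violated by no edge of $M_0\setminus H$. Call $(M_0,\lambda_0)$ *good* if

$$\max_{\mathcal M}\bar\phi\le2\min_{\mathcal M}\bar\phi\qquad\text{and}\qquad\max_{\mathcal L}\bar\psi\le2\min_{\mathcal L}\bar\psi.$$

*Step 2: pairs that are not good.* Let $X$ be the event that the first condition fails. The mark of $I$ is independent of $(\mathcal O,M,\lambda)$, so

$$\mathbb E[\phi\psi\,\mathbb 1_X]=2\,\mathbb E[\phi\psi\,\mathbb 1_X\mathbb 1_{\{I\text{ is }M\text{-free}\}}].$$

Frames with $\mathbb E[\phi\mid\mathcal T]<2^{-cN}$ contribute at most $2^{-cN}$ to the last expectation. For any other frame, reweight the conditional law of $M$ by $\phi$. The resulting law has entropy within $cN$ of the maximum.

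If $I$ is $M$-free, then the marginal of this law on block $I$ is proportional to $\bar\phi$ on $\mathcal M$. If $X$ also occurs, then the entropy of this marginal is below its maximum by at least a constant $c_\kappa>0$. By subadditivity, this happens for at most $cN/c_\kappa$ blocks, and these blocks are determined by $\mathcal T$. Since $I$ is independent of $(\mathcal T,M,\lambda)$, taking $c\le c_\kappa/8$ gives $\mathbb E[\phi\psi\mathbb 1_X]\le\mu_3/4+2\cdot2^{-cN}$.

The second condition is handled in the same way, using the $\lambda$-free blocks. Therefore

$$\mu_3\le2\,\mathbb E_{\mathcal O}\mathbb E_3[\bar\phi\bar\psi\,\mathbb 1_{\rm good}]+8\cdot2^{-cN}.\tag{8}$$

*Step 3: good pairs.* Fix $\mathcal O$. Choose half of the edges of $M_0\setminus H$ uniformly and flip the labels at both of their ends, obtaining $\lambda'\in\mathcal L$. Choose $M'\in\mathcal M$ uniformly subject to every edge of $M'\setminus H$ having exactly one flipped end. Let $J$ be the set of the $\kappa/2$ edges of $M'$ whose left end is flipped.

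By symmetry, $(M',\lambda')$ is a uniform $k$-pair on the core, and $(H,J)$ is uniform given $(M',\lambda')$. If the original pair is good, then $\bar\phi(M_0)\bar\psi(\lambda_0)\le4\bar\phi(M')\bar\psi(\lambda')$.

Fix $(M',\lambda')$, so that $(H,J)$ determines $\lambda_0$ and $\mathcal M$. Call $(H,J)$ *useful* if it can arise from a good pair. Suppose that more than a fraction $k^{-3/2}$ of the choices are useful. We will find a 1-pair on which $\bar\phi\bar\psi\ge\bar\phi(M')\bar\psi(\lambda')/4$.

Some triple $H_1$ has at least $2^\kappa/k^3$ useful sets $J$. Call two edges of $M'\setminus H_1$ equivalent if none of these sets separates them. There are at least $\kappa-3\log_2k$ classes, so only $O(\log k)$ edges lie in classes with two or more members. Hence only $O(k)$ triples $H_2$ either meet $H_1$ in at least two edges or have $H_2\setminus H_1$ inside one class. On the other hand, $\Omega(k^{3/2})$ triples occur in useful choices. For large $k$, we thus find useful $(H_1,J_1)$ and $(H_2,J_2)$ such that $|H_1\cap H_2|\le1$ and $J_1$ contains some, but not all, of $H_2\setminus H_1$.

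Let $\lambda_1$ and $\lambda_2$ be the labelings that they determine. Let $Z$ be the set of core vertices, other than the ends of $H_1$, where these labelings differ. An edge of $M'$ outside $H_1\cup H_2$ has zero or two ends in $Z$. An edge of $H_2\setminus H_1$ has exactly one, which is its left end precisely when the edge is in $J_1$. So the two sides of $Z$ differ in size by $1-|H_1\cap H_2|$.

Extend $H_1$ to a core matching $M''$, matching vertices of $Z$ to each other as far as possible. Color the new edges so that they do not violate $\lambda_1$. Exactly $1-|H_1\cap H_2|$ new edges violate $\lambda_2$. An edge of $H_1$ violates $\lambda_2$ exactly when it lies in $H_2$. Thus $(M'',\lambda_2)$ is a 1-pair. Usefulness gives $\bar\phi(M'')\ge\bar\phi(M')/2$ and $\bar\psi(\lambda_2)\ge\bar\psi(\lambda')/2$, as desired.

Let $C_1$ be the number of 1-pairs on the core. Splitting according to whether the useful fraction exceeds $k^{-3/2}$, we get

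$$\mathbb E_3[\bar\phi\bar\psi\,\mathbb 1_{\rm good}]\le4k^{-3/2}\,\mathbb E_k[\bar\phi\bar\psi]+16\,C_1\,\mathbb E_1[\bar\phi\bar\psi].$$

Together with (8), this proves (7). $\square$

*Proof of Theorem 4.* The items are the $m$ left vertices and the $2m^2$ edges. The locations are the edges and the right vertices. A left vertex has weight $1/(2m)$ at each incident edge. An edge has weight $1/(2m^2)$ at its own location and weight $1/(2m^2)+1/(2m)$ at its right end. All other weights are zero, so $\Lambda=m+1$. Nest $i\in\{0,1\}$ contains the edges of color $i$ and half of the left vertices.

Complete displays correspond to matchings, formed by the edge items that are displaced to their right ends. Put $\sigma=2-V_0-V_1$ and $t=|V_0-V_1|$. A balanced matching gives $V_0=V_1=1$. Any other complete display has $\sigma=0$ and $t\ge1/m$. Each item without a positive weight adds at least $1/(2m^2)$ to $\sigma$, because at most $m$ edge items can occupy right vertices. Hence every display that is not a balanced matching satisfies

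$$\Delta:=\sqrt{\sigma+t^2}\ge1/(2m).$$

Given an odd labeling $\lambda$, assign revenue $1-\tau$ to the $m^2$ violating edges and revenue one to all other items. Here $\tau=c_0/m$ for a small constant $c_0>0$. Let $Z_i$ be the displayed weight of the violating edges in nest $i$, and let $T=V_0^\gamma+V_1^\gamma$. The expected revenue is

$$R=\frac T{1+T}-\tau\,\frac{Z_0V_0^{\gamma-1}+Z_1V_1^{\gamma-1}}{1+T}.\tag{9}$$

For a balanced matching $M$, this equals

$$z-\frac{\tau}{6m}\big(\operatorname{viol}(M,\lambda)-1\big),\qquad\text{where }z=\frac23-\frac\tau6-\frac\tau{6m}.$$

It is at most $z$, because the number of violations is odd.

Consider any other display. Strong concavity of $V^\gamma$ on $[0,2]$ gives $T\le2-\Omega(\Delta^2)$, so the first fraction in (9) is at most $2/3-c_1\Delta^2$ for some $c_1>0$ depending only on $\gamma$. Also $Z_0+Z_1\ge1/2-\sigma$ and $|V_i-1|=O(\Delta)$. The second fraction is therefore at least $1/6-O(\Delta)$, by smoothness for small $\Delta$ and by nonnegativity otherwise. Since $1/m\le2\Delta$,

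$$z-R\ge c_1\Delta^2-O(\tau\Delta)\ge(c_1-O(c_0))\,\Delta^2\ge0$$

for small $c_0$. Thus $z^*(r)\le z$.

Apply Lemma 1 to the vectors $r/z$ and keep the columns of the balanced matchings. Up to a positive factor, the entries are

$$\operatorname{viol}(M,\lambda)-1+18z\,m^2\epsilon/c_0.$$

Choose $m=\Theta(\epsilon^{-1/2})$ so that the last term is at most $\vartheta_0$. There are $2m^2+m$ items, and Lemma 5 gives size at least $2^{\Omega(m)}-O(m^2)$. $\square$

### 3.2 Semidefinite Formulations

In a *semidefinite formulation* of size $q$, the set $Q$ is defined by equations and a linear matrix inequality of order $q$. We require $w\ge0$ on $Q$, and define accuracy as before with a supremum.

**Theorem 5.** *Fix $\alpha\ge24$ and let $\epsilon=n^{-\alpha}$. For large $n$, every $\epsilon$-accurate semidefinite formulation of the instance in Theorem 1(b) has size at least $n^{-2\rho}\epsilon^{-\rho/8}$. The same holds, with $\rho=1$, for the instance in Theorem 3.*

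*Proof.* We use Theorem 1.8 of Lee et al. (2015). It states that if a fixed $F:\{0,1\}^{D'}\to\mathbb R_+$ has sum of squares degree $e+2$, then the matrix $F(y_S)$, indexed by $y\in\{0,1\}^B$ and the subsets $S$ of size $D'$, has positive semidefinite rank $\Omega((B/\log B)^{e/4})$.

Let $D'\in\{D-1,D\}$ be odd and take $f(z)=(\sum_{i\le D'}z_i-D'/2)^2-1/4$. Its sum of squares degree is at least $D'+1$ by Grigoriev (2001). Sums of squares of bounded degree form a closed cone, so the same holds for $F=f+\tau$ with some constant $\tau>0$. Using this $f$ in Lemma 4 changes the revenues but not the instance.

In the proof of Lemma 1, separation now places $P(x)$ in the closure of $w(Q)-\mathbb R^n_+$. Since $w\ge0$, multiplying $w$ by $1+\epsilon$ restores a point with $w(y_x)\ge P(x)$. Semidefinite duality, on the smallest face of the cone containing the feasible matrices, then shows that $1+5\epsilon-r\cdot P(x)$ has positive semidefinite rank at most $q+n+1$.

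We obtain (6) with $5\epsilon$ in place of $3\epsilon$. Its last two terms are $o(1)$ and depend only on the column. Adding one nonnegative rank one matrix therefore turns it into $F(\beta(\xi))$. Restricting to tables with identical rows and to $\xi_1<\dots<\xi_{D'}$ gives the matrix above. Hence

$$q+n+2\ge n^{(\rho d-2)/12-o(1)}\ge n^{\rho(\alpha/8-13/12)-o(1)}.$$

Since $\alpha\ge24$, this gives $q\ge n^{\rho(\alpha/8-2)}$ for large $n$. $\square$

## 4 Conclusions

For display location effects, the revenue independent linear program of Davis et al. (2013) extends to the nested logit model only at a price. With one nest, a grid of tangent MNL models already has the best possible exponent in $1/\epsilon$. With two nests sharing the locations, no such program has size polynomial in the number of items and $1/\epsilon$.

Three questions remain. We have not determined the best polynomial in $n$, and Theorem 3 does not cover errors larger than $n^{-10}$. We have no matching upper bound for Theorem 4. Lastly, the optimal semidefinite exponent for one nest lies between $1/8$ and $1/2$.
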